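# High-Order Watermark: Encryption-Free Latent Watermarking with Linearly Many Exact Gaussian Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent watermarks hide a message in the Gaussian input of a diffusion model. Spherical Watermark does so without encryption, and it reproduces the Gaussian moments up to order three when the message is uniformly random. In this paper, we determine up to absolute constants how many moments can be reproduced exactly for every fixed message and key. We model inversion error as additive Gaussian noise of variance $\sigma^2$ and let the latent dimension $n$ grow. If the payload rate lies $\Delta$ nats below channel capacity, the largest order compatible with reliable extraction is $\Theta\big(n(e^{2\Delta}-1)/\ln(e+1/\Delta)\big)$, at every noise level. As $\Delta\to0$, our bounds differ by a factor of $2+o(1)$. We also give a scheme that runs in polynomial time, given precomputed tables of polynomial size, and works at every rate below capacity. For $\sigma<\sqrt2$ its order is linear in $n$ and optimal up to a factor depending only on $\sigma$. For larger $\sigma$ its order is a power of $n$. The guarantees are unconditional and concern moments; they do not assert computational undetectability.

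## 1 Introduction

A diffusion model turns a standard Gaussian vector into an image, and inversion recovers a noisy copy of that vector. A provider can therefore trace its images by encoding a message in the initial noise. Such a watermark should survive inversion error while disturbing the Gaussian prior as little as possible.

Gaussian Shading (Yang et al., 2024) preserves the prior by using fresh cipher material for each image. The PRC watermark (Gunn et al., 2025) reuses one key and relies on cryptographic assumptions. Spherical Watermark (Hu et al., 2026) needs neither. Its main theorem shows that the direction of the latent is a spherical 3-design, so the latent has the Gaussian moments up to order three.

That guarantee has two limits. *It fails at order four.* Once the rotation is undone, each coordinate has fourth moment $1+2/n$ instead of $3$. *It also needs a random message.* With a fixed message and the default sparsity, every coordinate equals a padding coordinate up to a fixed sign, so the second moments are already wrong.

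In this paper, we ask how large the order can be when it must hold for every message. We work with additive Gaussian noise in the latent space, the channel analyzed in Appendix D of Hu et al. (2026). The answer is linear in the dimension. Up to absolute constants, its slope depends on the noise and the payload only through the gap $\Delta$ between channel capacity and payload rate.

Our contributions are as follows. 1) We prove that, for every noise level and large $n$, the optimal order is $\Theta(n\Psi(\Delta))$, where
$$\Psi(\Delta)=\frac{e^{2\Delta}-1}{\ln(e+1/\Delta)}$$
and the constants are absolute (Theorem 3.6). Thus a sublinear order costs no rate, while every linear order costs a positive rate. 2) For the upper bound, we show that every law of sufficiently high order becomes close to Gaussian in total variation after noise is added. In particular, order $(1+\varepsilon)n/(2\sigma^2)$ suffices (Lemma 3.4). 3) For $\sigma<\sqrt2$ and every rate below capacity, we give a polynomial-time scheme with precomputed tables. Any $\Omega_\sigma(n\Psi(\Delta))$ of its coordinates are exactly independent standard Gaussians, and its error is exponentially small (Theorem 3.2).

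## 2 Related Works

The closest work is Hu et al. (2026). Other theoretical treatments of latent watermarks use different criteria. Pseudorandom codes (Christ & Gunn, 2024; Christ et al., 2025) give computational undetectability under hardness assumptions. Jeon et al. (2026) characterize capacity when the distribution is preserved on average over a secret key. Our moment identities hold after the key is fixed.

Codes with large dual distance give bounded independence, and hence Gaussian designs (see Dillon, 2025). Holmgren & Wein (2020) use algebraic-geometry codes, from Guruswami's appendix to Shpilka (2009), to obtain $\Omega(n)$-wise independent bits that are efficiently decodable from a small constant fraction of errors. Using those bits as Gaussian signs already gives linear order at small noise, but not at rates near capacity. Kopparty et al. (2019) tolerate high noise with polynomial dual distance. In one dimension, Diakonikolas & Kane (2026) construct laws of order $\Omega(\sigma^{-2})$ that remain distinguishable after noise. In the opposite direction, Debris-Alazard et al. (2023) and Pathegama & Barg (2023) prove smoothing bounds for codes and lattices, and Hsieh et al. (2026) derive total variation bounds for particular statistics from low-degree closeness. We know of no earlier determination of the trade-off between rate and order.

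Several of our tools are borrowed. Equiprobable Gaussian intervals appear in Yang et al. (2024), coset encoding in Wyner (1975), and concatenation in Forney (1966). Guruswami & Smith (2016) send the seed of a $t$-wise independent offset inside the codeword. Repairing approximate independence by adding a small measure goes back to Alon et al. (2003), and Hayakawa et al. (2023) combine random points with hypercontractivity to build cubature formulas. Bounding designs through squares of polynomials follows Delsarte et al. (1977). The last step of our upper bound is the wiretap converse of Leung-Yan-Cheong & Hellman (1978).

## 3 Method

### 3.1 Problem Formulation

Let $\gamma=\mathcal N(0,I_n)$, and let $\mathcal P_t$ be the space of real polynomials on $\mathbb R^n$ of total degree at most $t$.

**Definition 3.1** (Order). *A probability law $\mu$ on $\mathbb R^n$ has order $t$ if every $p\in\mathcal P_t$ is $\mu$-integrable and $\int p\,d\mu=\int p\,d\gamma$.*

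A *scheme* assigns to each message $m$ a law $\mu_m$, from which Embed draws the latent $z$. Any key is fixed and is part of the scheme. Extract receives $\hat z=z+\sigma Z$, where $Z\sim\gamma$ is independent of $z$. This channel has capacity $\operatorname{Cap}(\sigma)=\frac12\ln(1+\sigma^{-2})$ nats per coordinate. We impose two requirements.

**Moment Preservation.** The scheme has order $t$ if every $\mu_m$ has order $t$. Calls to Embed are independent. Hence, for any fixed sequence of messages, a polynomial in any number of latents has its Gaussian expectation as long as its degree in each latent is at most $t$.

**Traceability.** The error of the scheme is $\max_m\Pr[\operatorname{Extract}(\hat z)\ne m]$. It must tend to zero as $n\to\infty$.

Fix $\sigma>0$ and $0\le R<\operatorname{Cap}(\sigma)$, and put $\Delta=\operatorname{Cap}(\sigma)-R$. We call $\tau>0$ *achievable* if, for all large $n$, there are schemes of order $\lfloor\tau n\rfloor$ with at least $\max(2,e^{nR})$ messages and error tending to zero. Let $\tau^*(\sigma,R)$ be the supremum of the achievable values.

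A scheme is *efficient* if Embed and Extract run in time polynomial in $n$, given tables of polynomial size that depend only on $(\sigma,R,n)$. We allow exact real arithmetic and exact sampling of Gaussians, possibly conditioned on an interval. The polynomial may depend on $\sigma$ and $R$.

### 3.2 Methodological Design

The efficient scheme has a *header* of $n_0=\lfloor\Delta n/(4\operatorname{Cap}(\sigma))\rfloor$ coordinates and a *body* of $n_1=n-n_0$ coordinates. The body carries the message under a $t$-wise independent pad. The header carries the seed of that pad, yet any $t$ header coordinates are Gaussian even when the seed is given. Appendix B fixes the parameters below.

**Build Phase.** For the header, take a function field over $\mathbb F_q$ of genus $g$ with distinct rational places $P_1,\dots,P_N,P_\infty$, where $qN\le n_0$. Let $\mathcal L_j$ be the space of functions whose only pole is at $P_\infty$ and has order at most $j$. Choose $t_0\ge1$ and put $d=2g+2t_0$. By Riemann–Roch, $\mathcal L_{2g+t_0}$ has $q^{t_0}$ cosets in $\mathcal L_d$. These cosets are the header's messages.

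For the body, divide $\mathbb R$ into $Q$ intervals $J_a$, $a\in\mathbb F_Q$, of equal Gaussian measure. Choose a concatenated code over $\mathbb F_Q$ and a matrix $H\in\mathbb F_Q^{k\times n_1}$ in which any $t$ columns are linearly independent. Assign distinct cosets to the seeds $s\in\mathbb F_Q^k$.

**Runtime Phase.** Embedding follows Algorithm 1.

---

**Algorithm 1** Embedding a message $m$

1. Draw a uniform seed $s\in\mathbb F_Q^k$, and draw $f$ uniformly from its coset.
2. For each $i\le N$, draw $q$ independent standard Gaussians indexed by $\mathbb F_q$, and swap the largest into position $f(P_i)$. These $N$ blocks form the header.
3. Let $c$ be the body codeword of $m$. Draw body coordinate $j$ from $\mathcal N(0,1)$ conditioned on the interval $J_{c_j+(sH)_j}$.
4. Fill all unused coordinates with independent standard Gaussians.

---

For extraction, put $\kappa=\sigma^2/(2+\sigma^2)$. *Mark* the pair $(i,a)$ if position $a$ of received block $i$ is at least $(1+\kappa)\sqrt{2\ln q}$. List recovery finds the function $f$ for which many pairs $(i,f(P_i))$ are marked. Its coset reveals $s$, and the body is then decoded with the pad known.

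A fixed orthogonal rotation, as in Hu et al. (2026), may be applied to the output and undone before extraction. It changes neither the order nor the error.

### 3.3 Theoretical Analysis

We first analyze the efficient scheme and then determine the optimal order over all schemes. Proofs are given in Appendix B.

The header is a watermark in its own right. For $\sigma<\sqrt2$ it raises the design strength of Hu et al. (2026) from three to a linear function of the dimension.

**Lemma 3.1.** *Fix $\sigma>0$. For all large $n_0$, the header is an efficient scheme in dimension $n_0$ that carries at least $t_0$ bits with error at most $3e^{-2t_0}$. For every message, any $t_0$ coordinates are independent standard Gaussians. We can take $t_0\ge c_0(\sigma)n_0$ with $c_0(\sigma)>0$ if $\sigma<\sqrt2$. For every $\sigma$, we can take $t_0\ge n_0^{a}$ for any fixed $a<1/(2+\sigma^2)$.*

*Moreover, for every message the latent is $ru$, where $r^2\sim\chi^2(n_0)$ is independent of the unit vector $u$. The law of $u$ is a spherical $t_0$-design: it agrees with the uniform law on the sphere on all polynomials of degree at most $t_0$.*

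Adding the body brings the rate arbitrarily close to capacity.

**Theorem 3.2.** *Fix $\sigma>0$ and $0\le R<\operatorname{Cap}(\sigma)$. For all large $n$, Algorithm 1 gives an efficient scheme with at least $\max(2,e^{nR})$ messages and error $e^{-\Omega(t)}$. For every message, any $t$ coordinates are independent standard Gaussians, so the scheme has order $t$. Here:*

1. *if $\sigma<\sqrt2$, we can take $t=\lfloor c(\sigma)\,\Delta n/\ln(e+1/\Delta)\rfloor$, where $c(\sigma)>0$ depends only on $\sigma$;*
2. *for every $\sigma$, we can take $t=\lfloor n^a\rfloor$ for any fixed $0<a<1/(2+\sigma^2)$.*

Next, we drop the efficiency requirement and obtain absolute constants at every noise level. Define
$$\beta(\tau)=(1+\tau)\ln(1+\tau)+\tau\ln(9/\tau).$$

**Lemma 3.3.** *The value $\tau$ is achievable if $\Delta>\beta(\tau)$. It is also achievable if $\tau\ge1$ and $\Delta>\frac12\ln(5200\,\tau)$.*

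The upper bound rests on the fact that a law of high order looks Gaussian through a sufficiently noisy channel.

**Definition 3.2** (Blind capacity). *Let $\Delta'=\operatorname{Cap}(\sigma')$. We say that $\Delta'$ is blind at $\tau$ if, as $n\to\infty$,*
$$\sup_{\mu\text{ of order }\lfloor\tau n\rfloor}\operatorname{TV}\big(\mu*\mathcal N(0,\sigma'^2I_n),\ \gamma*\mathcal N(0,\sigma'^2I_n)\big)\to0 .$$

**Lemma 3.4.** *(i) For every $\tau>0$, every positive $\Delta'<\frac12\ln(1+2\tau)$ is blind at $\tau$. (ii) As $\tau\to0$, some $\Delta'=(\frac12-o(1))\,\tau\ln(1/\tau)$ is blind at $\tau$.*

**Lemma 3.5.** *If $\tau$ is achievable and $\Delta'$ is blind at $\tau$, then $\Delta\ge\Delta'$.*

Together, the last three lemmas give our main result.

**Theorem 3.6.** *There are absolute constants $c_1,c_2>0$ such that, for all $\sigma>0$ and $0\le R<\operatorname{Cap}(\sigma)$,*
$$c_1\Psi(\Delta)\le\tau^*(\sigma,R)\le c_2\Psi(\Delta).$$
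*More precisely, $\tau^*\le(e^{2\Delta}-1)/2$ always holds, and $\tau^*\ge e^{2\Delta}/6000$ whenever $e^{2\Delta}\ge6000$. As $\Delta\to0$, uniformly in $\sigma$ and $R$,*
$$(1-o(1))\frac{\Delta}{\ln(1/\Delta)}\le\tau^*(\sigma,R)\le(2+o(1))\frac{\Delta}{\ln(1/\Delta)} .$$

Since $\Delta\le\operatorname{Cap}(\sigma)$, the order in Theorem 3.2(1) is optimal up to a factor depending only on $\sigma$.

## 4 Discussion and Limitations

Moment preservation is not computational undetectability. Anyone who holds the tables can run the extractor, and we claim no hardness for an observer who does not hold them. Our identities concern latents, and our robustness results assume additive Gaussian noise. The rate bound applies to schemes that preserve moments for each message, not to those that do so only on average over messages.

The results are asymptotic, and we report no experiments. The constants in Theorem 3.2 are large, and we do not claim that its tables can be built in polynomial time. For $\sigma\ge\sqrt2$ we prove that linear order is achievable, but we do not achieve it efficiently. That problem remains open, as does the exact value of $\tau^*$.

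## 5 Conclusion

We have shown that a watermark robust to Gaussian latent noise can reproduce linearly many Gaussian moments for every fixed message and key. Up to absolute constants, the optimal order is $n\Psi(\Delta)$. For $\sigma<\sqrt2$, a polynomial-time scheme with precomputed tables attains this order up to a factor depending only on $\sigma$.

## Appendix

Appendix A states the published results that we use, and Appendix B contains the proofs. Auxiliary symbols are local to each proof. Unless another measure is named, $\|\cdot\|_r$ is the norm of $L^r(\gamma)$. The Euclidean norm is $|\cdot|$.

## A Cited Results

**(F1) Hypercontractivity** (O'Donnell, 2014). For $p\in\mathcal P_t$, we have $\|p\|_4\le3^{t/2}\|p\|_2$. Hölder's inequality $\|p\|_2\le\|p\|_1^{1/3}\|p\|_4^{2/3}$ then gives $\|p\|_2\le3^t\|p\|_1$.

**(F2) Channel coding** (Gallager, 1968). Consider a codebook of independent samples from $\gamma$ whose rate tends to a limit below $\operatorname{Cap}(\sigma)$. Its expected average error under maximum-likelihood decoding tends to zero. For a discrete memoryless channel and a fixed rate below its capacity, there are codes of length $b$ with maximal error $e^{-\Omega(b)}$.

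**(F3) Function fields** (Garcia & Stichtenoth, 1996). Let $\ell$ be a prime power. For every $j\ge1$, there is a function field over $\mathbb F_{\ell^2}$ of genus at most $\ell^j$ with at least $(\ell-1)\ell^j+1$ rational places.

**(F4) List recovery** (Guruswami & Sudan, 1999, 2001; Guruswami, 2004, Chapter 6). Let $1\le d<N$, and let $E\ge1$ distinct pairs $(i,a)\in[N]\times\mathbb F_q$ be given. One can list all $f\in\mathcal L_d$ that satisfy $f(P_i)=a$ for at least $2\sqrt{dE}$ of these pairs. The time is polynomial in $N$ and $q$, given a polynomial-size table that depends only on the code.

## B Proofs of Theorems and Lemmas in Section 3.3

### B.1 Proof of Lemma 3.1

Fix $\kappa'$ with $\kappa<\kappa'<1$. We first assume that $q$ is large in terms of $\sigma$ and $\kappa'$, and that
$$d\le Nq^{-\kappa'}.\tag{1}$$

**Independence.** By Riemann–Roch, $\dim\mathcal L_{2g+t_0}=g+t_0+1$. The subspace that vanishes at $t_0$ given places has dimension $g+1$. Evaluation at those places is therefore onto $\mathbb F_q^{t_0}$. So, in every coset, any $t_0$ of the symbols $f(P_i)$ are independent and uniform.

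Given $f(P_i)=a$, block $i$ is a standard Gaussian vector conditioned on having its maximum at $a$. Averaging over a uniform $a$ removes the conditioning. Hence any $t_0$ blocks are jointly standard Gaussian.

The density of the header with respect to the Gaussian law depends only on the positions of the block maxima, so it is invariant under positive scaling. In polar coordinates, $r$ and $u$ are therefore independent and $r^2\sim\chi^2(n_0)$. For $p$ homogeneous of degree $j\le t_0$, we have $\mathbb E p(ru)=\mathbb E r^j\,\mathbb E p(u)$. The same identity holds for a Gaussian vector. Comparing the two proves the design property.

**Marks.** The swap does not change the multiset of values in a block. The number of marks in a block is thus binomial with $q$ trials. By the Gaussian tail bound, its mean is at most
$$q^{1-(1+\kappa)^2/(1+\sigma^2)}=q^{\kappa^2}=:\lambda .$$
By symmetry, each wrong position is marked with probability at most $\lambda/(q-1)$.

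Let $\alpha$ be the probability that the correct position is marked. The maximum of $q$ standard Gaussians is $(1+o(1))\sqrt{2\ln q}$ in probability, and the noise is independent of it. Hence
$$\alpha\ge q^{-\kappa^2/\sigma^2-o(1)}=q^{-\kappa(1-\kappa)/2-o(1)} .$$
It follows that $\alpha\ge\alpha/\lambda\ge\alpha^2/\lambda\ge q^{-\kappa-o(1)}$. Together with (1), this gives, for large $q$,
$$\alpha^2N\ge32\,d\lambda,\qquad (d+1)\ln q\le\frac{\alpha N}{8},\qquad \frac{4e\lambda}{(q-1)\alpha}\le\frac1e .\tag{2}$$

**Extraction.** Condition on $f$, so that the blocks are independent. By Chernoff's bound, at least $\alpha N/2$ correct pairs are marked, except with probability $e^{-\alpha N/8}$. Likewise, the total number $E$ of marks is at most $2\lambda N$, except with probability $e^{-\lambda N/3}$. In that case (2) gives $\alpha N/2\ge2\sqrt{dE}$. So (F4) finds every function that meets at least $\alpha N/2$ marks.

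Any other $f'\in\mathcal L_d$ agrees with $f$ at no more than $d\le\alpha N/4$ places. To meet $\alpha N/2$ marks, it must meet $\alpha N/4$ wrong ones. This has probability at most
$$\Big(\frac{4e\lambda}{(q-1)\alpha}\Big)^{\alpha N/4}\le e^{-\alpha N/4}.$$
There are at most $q^{d+1}\le e^{\alpha N/8}$ such functions. Therefore $f$ is the unique function meeting $\alpha N/2$ marks, and it is found, except with probability $3e^{-\alpha N/8}\le3e^{-2t_0}$.

**Parameters.** If $\sigma<\sqrt2$, then $\kappa<1/2$, and we choose $\kappa'<1/2$. Let $q=\ell^2$ with $\ell$ a large constant power of two. In (F3), take the largest $j$ for which $N=(\ell-1)\ell^j$ satisfies $qN\le n_0$, and set $t_0=\ell^j$. Then $d\le4N/(\ell-1)$, so (1) holds. Moreover, $t_0\ge N/\ell\ge n_0/q^2$.

For general $\sigma$, take a prime $q\in[\sqrt{n_0}/2,\sqrt{n_0}]$ and the rational function field, so that $g=0$ and $N=q$. Then $t_0=\lfloor q^{1-\kappa'}/2\rfloor$ satisfies (1). Since $(1-\kappa)/2=1/(2+\sigma^2)$, choosing $\kappa'$ close to $\kappa$ gives $t_0\ge n_0^a$ for large $n_0$. $\square$

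### B.2 Proof of Theorem 3.2

Write $C=\operatorname{Cap}(\sigma)$.

**Quantization.** Let $Q\ge4$ be the least power of two with $\sqrt Q\ge18/(\sigma^2\Delta)$. Let $X\sim\mathcal N(0,1)$ lie in $J_A$, and let $Y$ be $X$ plus the channel noise.

The finite endpoints of the intervals have absolute value at most $\sqrt{2\ln Q}$. The bounded intervals therefore contribute at most $8\ln Q/Q$ to $\mathbb E\operatorname{Var}(X\mid A)$. By Cauchy–Schwarz, the two unbounded intervals contribute at most $\sqrt{6/Q}$. The sum is at most $9/\sqrt Q$, and so
$$C-I(A;Y)=I(X;Y\mid A)\le\frac{\mathbb E\operatorname{Var}(X\mid A)}{2\sigma^2}\le\frac\Delta4 .$$

Consider the following channel. On input $a\in\mathbb F_Q$, it draws a uniform $U\in\mathbb F_Q$, draws $X$ conditioned on $J_{a+U}$, and outputs $(U,Y)$. For uniform input, its mutual information is $I(A;Y)$. Rounding $Y$ to finitely many intervals gives a discrete memoryless channel of capacity greater than $C-\Delta/3$.

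**The body code.** Put $k_0=\lceil\log_2n\rceil$ and $b=\lfloor k_0\ln2/(C-\Delta/2)\rfloor$. By (F2), this channel has an inner code of length $b$ with $2^{k_0}$ words and maximal error $\eta=e^{-\Omega(b)}$. Since $b=O(\log n)$, its encoder and decoder are tables of polynomial size.

Put $N_1=\lfloor n_1/b\rfloor$ and $\zeta=\Delta/(16C)$. The outer code is a Reed–Solomon code over $\mathbb F_{2^{k_0}}$ of length $N_1$ and dimension $N_1-2\lceil\zeta N_1\rceil$. It corrects $\lceil\zeta N_1\rceil$ errors in polynomial time. The overall rate is at least
$$\Big(1-\frac{\Delta}{4C}\Big)(1-2\zeta)\Big(C-\frac\Delta2\Big)-o(1)\ge C-\frac{7\Delta}8-o(1)>R .$$

**The pad.** We choose the columns of $H$ greedily. Each new column must avoid the combinations of at most $t-1$ earlier columns, and there are at most $(eQn/t)^t$ such vectors. So $H$ exists with
$$k\log_2Q\le t\log_2(eQn/t)+\log_2Q .\tag{3}$$
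We need the right side of (3) to be at most $t_0$. The seed then fits in the header, and $t\le t_0$.

If $\sigma<\sqrt2$, Lemma 3.1 gives $t_0=\Omega_\sigma(\Delta n)$, while $\ln Q=O_\sigma(\ln(e+1/\Delta))$. For $t=\lfloor c\Delta n/\ln(e+1/\Delta)\rfloor$ with $c<1$ and $n$ large, the right side of (3) is $O_\sigma(c\ln(e/c)\,\Delta n)$. A sufficiently small $c=c(\sigma)$ therefore works. In the second case, apply Lemma 3.1 with an exponent strictly between $a$ and $1/(2+\sigma^2)$.

**Independence.** Fix a message and at most $t$ coordinates. Given $s$, the chosen header coordinates are independent of the body. They are also independent standard Gaussians, whatever the value of $s$. Hence they are independent of the body unconditionally.

The chosen entries of $sH$ are independent and uniform. So the chosen body coordinates are independent standard Gaussians as well. Every monomial of degree at most $t$ involves at most $t$ coordinates, and thus the scheme has order $t$.

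**Error.** The header fails with probability at most $3e^{-2t}$. It remains to bound the error of a body decoder that is given the true pad.

Let $w=\min(\lfloor t/b\rfloor,\lfloor\zeta N_1/2\rfloor)$. On any $w$ inner blocks the pad is uniform. These blocks therefore pass through independent copies of the discrete channel above, and they all fail with probability at most $\eta^w$. Apply Markov's inequality to the number of $w$-sets of failed blocks. The probability that at least $\lceil\zeta N_1\rceil$ blocks fail is at most
$$\eta^w\binom{N_1}{w}\Big/\binom{\lceil\zeta N_1\rceil}{w}\le(2\eta/\zeta)^w=e^{-\Omega(bw)}=e^{-\Omega(t)} .\qquad\square$$

### B.3 Proof of Lemma 3.3

Let $t=\lfloor\tau n\rfloor$ and $B=\{x:|x|^2\le2n\}$. Choose $b<\Delta$ with $b>\beta(\tau)$ in the first case, or $b>\frac12\ln(5200\tau)$ in the second. Draw $N=\lceil e^{nb}\rceil$ independent points $x_i\sim\gamma$, and define
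$$\Lambda(p)=\frac1N\sum_i1_B(x_i)p(x_i)-\int_Bp\,d\gamma,\qquad D=\sup\{|\Lambda(p)|:p\in\mathcal P_t,\ \|p\|_1\le1\}.$$
We show that $\mathbb ED\to0$ in both cases, and then build the scheme.

**First case.** Let $(h_\alpha)_{|\alpha|\le t}$ be the orthonormal Hermite basis of $\mathcal P_t$. Each $\Lambda(h_\alpha)$ has mean zero and variance at most $1/N$. By (F1) and the entropy bound for binomial coefficients,
$$\mathbb ED^2\le\frac{9^t}{N}\binom{n+t}{t}\le\frac{e^{n\beta(\tau)}}{N}\to0 .$$

**Second case.** Let $\varphi$ be the density of $\gamma$. We use the fact that $p\varphi$ is nearly band-limited.

The Fourier transform of $h_\alpha\varphi$ is $(-i\xi)^\alpha e^{-|\xi|^2/2}/\sqrt{\alpha!}$. For $p\in\mathcal P_t$, Cauchy–Schwarz gives
$$|\widehat{p\varphi}(\xi)|\le\|p\|_2\,e^{-|\xi|^2/2}\Big(\sum_{j\le t}\frac{|\xi|^{2j}}{j!}\Big)^{1/2}\le2^{t/2}e^{-|\xi|^2/4}\|p\|_2 .\tag{4}$$

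Put $r^2=32\tau n$. Let $V\le(2\pi er^2/n)^{n/2}$ be the volume of a ball of radius $r$. Define the real function $W$ by
$$\widehat W=V^{-1}\,1_{\{|\xi|\le2r\}}*1_{\{|\xi|\le r\}} .$$
Then $0\le\widehat W\le1$, and $\widehat W(\xi)=1$ for $|\xi|\le r$. Fourier inversion gives $|W|\le(2\pi)^{-n}2^nV$. Cauchy–Schwarz and Plancherel give $\int|W|\,dx\le2^{n/2}$.

Set $K(x,y)=1_B(x)W(x-y)/\varphi(x)$. Since $\varphi\ge(2\pi)^{-n/2}e^{-n}$ on $B$,
$$|K|\le K_0:=(128e^3\tau)^{n/2},\qquad\int K(x,y)^2\,d\gamma(x)\le2^{n/2}K_0\le(5200\tau)^{n/2}.\tag{5}$$

We have $\int_{|\xi|>r}e^{-|\xi|^2/4}d\xi\le(8\pi)^{n/2}e^{-r^2/8}$. Apply Fourier inversion to $p\varphi-(p\varphi)*W$, and use (4) and (F1). For every $x$, this yields
$$\Big|1_B(x)p(x)-\int K(x,y)p(y)\,d\gamma(y)\Big|\le(2e)^n(3\sqrt2)^te^{-4\tau n}\|p\|_1\le e^{-n/2}\|p\|_1 .$$
The last step uses $\tau\ge1$.

Let $G(y)=\frac1N\sum_iK(x_i,y)-\int K(x,y)\,d\gamma(x)$. Then $\Lambda(p)$ differs from $\int Gp\,d\gamma$ by at most $2e^{-n/2}\|p\|_1$. Split this integral according to whether $|G|\le1/n$. Using $|G|\le2K_0$, Cauchy–Schwarz and (F1), we get
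$$D\le2e^{-n/2}+\frac1n+2K_0\,3^t\,\gamma\{|G|>1/n\}^{1/2}.$$
By (5) and Bernstein's inequality, for every $y$,
$$\Pr[|G(y)|>1/n]\le2\exp\Big(-\frac{N}{4n^2(5200\tau)^{n/2}}\Big).$$
This is doubly exponentially small in $n$. Fubini's theorem and Jensen's inequality now give $\mathbb ED\to0$.

**Exact correction.** By the Hahn–Banach theorem in $L^1(\gamma)$, there is a function $h$ with $|h|\le D$ such that $\Lambda(p)=\int ph\,d\gamma$ for all $p\in\mathcal P_t$. The measure
$$\mu=\frac1{1+D}\Big(\frac1N\sum_i1_B(x_i)\,\delta_{x_i}+(1_{B^c}+D-h)\,\gamma\Big)\tag{6}$$
is nonnegative and satisfies $\int p\,d\mu=\int p\,d\gamma$ on $\mathcal P_t$. Taking $p=1$ shows that it is a probability law. So $\mu$ has order $t$.

**The scheme.** Let $M=\max(2,\lceil e^{nR}\rceil)$. Draw $2M$ independent groups of $N$ points, and decode all $2MN$ points by maximum likelihood. The total rate tends to $R+b<\operatorname{Cap}(\sigma)$.

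Define the cost of a group as the sum of its value of $D$, the fraction of its points outside $B$, and the average decoding error of its points. By (F2) and the estimates above, the expected average cost tends to zero. Fix a codebook whose average cost is at most its expectation, and keep the $M$ cheapest groups. Each of them has cost $o(1)$, uniformly.

Assign one such group to each message, and embed with the law (6). Extract returns the message whose group contains the decoded point. The order is exactly preserved by (6), and the error for each message is at most the cost of its group. $\square$

### B.4 Proof of Lemma 3.4

Let $t=\lfloor\tau n\rfloor\ge4$ and $k=\lfloor t/2\rfloor$, and let $\mu$ have order $t$. Under any law of order four, $|x|^2$ has mean $n$ and variance $2n$. All estimates below are uniform in $\mu$.

**Part (i).** Put $s=\sigma'^{-2}$, so that $s<2\tau$. Let $v_x\in L^2(dy)$ be the square root of the density of $\mathcal N(x,s^{-1}I_n)$. We approximate $v_x$ by a polynomial in $x$ of degree $k$.

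Let $\omega=\mathcal N(0,\frac s4I_n)$. The Fourier transform gives a unitary map from $L^2(\omega)$ to $L^2(dy)$ that takes $\xi\mapsto e^{i\langle\xi,x\rangle}$ to $v_x$, for every $x$. For complex $z$, expand
$$G_z(x,\xi)=\exp\big(iz\langle\xi,x\rangle-(1-z^2)|\xi|^2/2\big)=\sum_{j\ge0}z^jG^{(j)}(x,\xi).$$
By the Hermite generating function, $G^{(j)}(\cdot,\xi)$ is the degree-$j$ Hermite component of $x\mapsto e^{i\langle\xi,x\rangle}$. Its coefficients, as a polynomial in $x$, lie in $L^2(\omega)$.

Let $P_x\in L^2(dy)$ be the image of $\sum_{j\le k}G^{(j)}(x,\cdot)$. Bessel's inequality for each $\xi$ gives
$$\int\|P_x\|_{L^2(dy)}^2\,d\gamma(x)\le1 .\tag{7}$$

Since $\tau>s/2$, we can choose $a,\delta>0$ such that $A_0=1-sa/2>0$ and $\tau\ln(1+a)+\ln A_0>\delta$. Let $B=\{x:|x|^2\le(1+\delta)n\}$. For $|z|^2=1+a$, put
$$A=1+\tfrac s2(1-\operatorname{Re}z^2)=A_0+s(\operatorname{Im}z)^2 .$$
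For $x\in B$, a Gaussian integral gives
$$\|G_z(x,\cdot)\|^2_{L^2(\omega)}=A^{-n/2}\exp\Big(\Big(1-\frac{A_0}{A}\Big)\frac{|x|^2}2\Big)\le A_0^{-n/2}e^{\delta n/2}.$$
Here we used $ue^{1-u}\le1$ with $u=A_0/A\in(0,1]$. Cauchy's formula and Minkowski's inequality bound $\|G^{(j)}(x,\cdot)\|_{L^2(\omega)}$ by $(1+a)^{-j/2}A_0^{-n/4}e^{\delta n/4}$. Summing over $j>k$, we obtain
$$\eta:=\sup_{x\in B}\|v_x-P_x\|_{L^2(dy)}=O\Big(e^{-\frac n4(\tau\ln(1+a)+\ln A_0-\delta)}\Big)\to0 .$$

The function $|P_x(y)|^2$ is a polynomial in $x$ of degree at most $t$, with coefficients in $L^1(dy)$. Hence $F(y)=\int|P_x(y)|^2d\mu(x)$ does not depend on $\mu$, and (7) also holds with $\mu$ in place of $\gamma$. Once $\eta\le1$, this implies
$$\int_{B^c}\|P_x\|^2_{L^2(dy)}\,d\mu\le1-(1-\eta)^2\mu(B)\le2\eta+\mu(B^c).$$
For $x\in B$, Cauchy–Schwarz gives $\big\|v_x^2-|P_x|^2\big\|_{L^1(dy)}\le3\eta$.

The output density is $\int v_x^2\,d\mu(x)$. Its $L^1(dy)$ distance from $F$ is therefore at most $5\eta+2\mu(B^c)$. By Chebyshev's inequality, $\mu(B^c)\le2/(\delta^2n)$. The same bounds apply to $\gamma$, and the triangle inequality proves (i).

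**Part (ii).** Fix a small $\tau$, and put
$$L=\ln(1/\tau),\qquad u=L^{-2},\qquad I_0=\tfrac\tau2\ln(u^2/\tau)>0,\qquad\theta=e^{-3/L}.$$
Define $\rho>0$ by $-\frac12\ln(1-\rho^2)=I_0$. Then $\rho^2\le\tau L\le1/2$.

Let $X\sim\mu$, and let $\nu$ be the law of $Y=\rho X+\sqrt{1-\rho^2}\,Z$. For $p\in\mathcal P_t$, the conditional expectation $\mathbb E[p(Y)\mid X]$ is a polynomial of degree at most $t$ in $X$. So $\nu$ has order $t$.

Given $X=x$, the density of $Y$ with respect to $\gamma$ is the Mehler kernel
$$M_\rho(x,y)=(1-\rho^2)^{-n/2}\exp\frac{2\rho\langle x,y\rangle-\rho^2(|x|^2+|y|^2)}{2(1-\rho^2)} .$$
It satisfies $\int M_\rho(x,y)M_\rho(x',y)\,d\gamma(y)=M_{\rho^2}(x,x')$. Moreover, $\ln M_\rho(X,Y)=nI_0+(|Y|^2-|Z|^2)/2$.

Let $S=\{x:\big||x|^2-n\big|\le n^{2/3}\}$. Let $\widetilde M$ equal $M_\rho$ where $M_\rho\le e^{nI_0+n^{2/3}}$, and zero elsewhere. Put $f(y)=\int_S\widetilde M(x,y)\,d\mu(x)$. Chebyshev's inequality for $|X|^2$, $|Y|^2$ and $|Z|^2$ shows that
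$$\nu=f\gamma+\nu',$$
where $\nu'\ge0$ has total mass $\varepsilon=O(n^{-1/3})$.

We next bound $\|f\|_2$. We have
$$\|f\|_2^2\le\iint_{S\times S}\min\big(M_{\rho^2}(x,x'),\,e^{nI_0+n^{2/3}}\big)\,d\mu(x)\,d\mu(x').$$
Suppose that $x,x'\in S$ and $\langle x,x'\rangle\le un$. Since $-\ln(1-\rho^4)\le\rho^4/(1-\rho^4)$,
$$\ln M_{\rho^2}(x,x')\le\frac{\rho^2un}{1-\rho^4}+o(n)\le\frac{2\tau n}L+o(n).$$
For the remaining pairs, fix $x\in S$ and use the moment of order $2k$:
$$\mu\{x':\langle x,x'\rangle>un\}\le\frac{(2k)^k|x|^{2k}}{(un)^{2k}}\le e^{-nI_0+o(n)} .$$
Combining the two bounds gives $\|f\|_2^2\le e^{2\tau n/L+o(n)}$.

For $p\in\mathcal P_k$, both $p$ and $p^2$ have their Gaussian expectations under $\nu$. Since $\nu'\le\nu$,
$$\Big|\int p\,(f-1)\,d\gamma\Big|=\Big|\int p\,d\nu'\Big|\le\sqrt\varepsilon\,\|p\|_2 .$$
So the projection of $f-1$ onto $\mathcal P_k$ has norm at most $\sqrt\varepsilon$. The Ornstein–Uhlenbeck operator $T_\theta$ multiplies the degree-$j$ Hermite component by $\theta^j$. Therefore
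$$\|T_\theta f-1\|_2\le\sqrt\varepsilon+\theta^k\|f\|_2\le\sqrt\varepsilon+e^{-\tau n/(2L)+o(n)}\to0 .$$

Let $Z'\sim\gamma$ be independent of $Y$. The law of $\theta Y+\sqrt{1-\theta^2}\,Z'$ is $(T_\theta f)\gamma$ plus a measure of mass $\varepsilon$. Its total variation distance from $\gamma$ thus tends to zero. Up to scaling, this vector is the output of a Gaussian channel with input $X$ and capacity
$$\Delta'=-\tfrac12\ln(1-\theta^2\rho^2).$$
As $\tau\to0$, this equals $(\frac12-o(1))\tau L$. $\square$

### B.5 Proof of Lemma 3.5

Let $\Delta'=\operatorname{Cap}(\sigma')$. If $\sigma'\le\sigma$, then adding more noise shows that any two messages have outputs at total variation distance $o(1)$. This contradicts reliable extraction. So $\sigma'>\sigma$, which already proves the claim when $R=0$.

Suppose that $R>0$. Let $W$ be uniform on $M=\lceil e^{nR}\rceil$ of the messages, and let $X\sim\mu_W$. With independent $Z,Z'\sim\gamma$, put $Y=X+\sigma Z$ and $Y'=Y+\sqrt{\sigma'^2-\sigma^2}\,Z'$.

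By blindness, we can couple $Y'$ with a vector $Y''$ that is independent of $W$, so that $\Pr[Y'\ne Y'']=o(1)$. Let $E$ be the indicator of $Y'\ne Y''$. Then
$$I(W;Y')\le I(W;E\mid Y'')+I(W;Y'\mid Y'',E)\le\ln2+o(1)\ln M=o(n).$$

Next, $I(W;Y\mid Y')\le I(X;Y\mid Y')=h(Y\mid Y')-h(Y\mid Y',X)$, where $h$ is differential entropy. The last term does not depend on the law of $X$. The vector $X$ has mean zero and identity covariance, and under this constraint a Gaussian input maximizes $h(Y\mid Y')$. Hence
$$I(W;Y\mid Y')\le n(\operatorname{Cap}(\sigma)-\Delta').$$
Fano's inequality now gives
$$nR-o(n)\le I(W;Y)=I(W;Y')+I(W;Y\mid Y')\le n(\operatorname{Cap}(\sigma)-\Delta')+o(n).$$
Dividing by $n$ yields $\Delta\ge\Delta'$. $\square$

### B.6 Proof of Theorem 3.6

Let $\tau$ be achievable. Lemmas 3.4(i) and 3.5 give $\Delta\ge\frac12\ln(1+2\tau)$. Hence $\tau^*\le(e^{2\Delta}-1)/2$.

In particular, $\tau\to0$ as $\Delta\to0$. Lemmas 3.4(ii) and 3.5 then give $\Delta\ge(\frac12-o(1))\tau\ln(1/\tau)$. Inverting this inequality, we obtain $\tau^*\le(2+o(1))\Delta/\ln(1/\Delta)$.

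The function $\beta$ is a continuous increasing bijection of $(0,\infty)$, and $\beta(\tau)\sim\tau\ln(1/\tau)$ as $\tau\to0$. Lemma 3.3 gives $\tau^*\ge\beta^{-1}(\Delta)$, which is $(1-o(1))\Delta/\ln(1/\Delta)$ as $\Delta\to0$. When $e^{2\Delta}\ge6000$, the second part of Lemma 3.3 applies to $\tau=e^{2\Delta}/6000$.

All of these bounds depend only on $\Delta$. They show that $\tau^*/\Psi(\Delta)$ lies between positive absolute constants when $\Delta$ is small and when $\Delta$ is large. On the remaining compact range of $\Delta$, the same follows from
$$\beta^{-1}(\Delta)\le\tau^*\le(e^{2\Delta}-1)/2 .\qquad\square$$
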